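\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathop{\rm E}\nolimits}
\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Gaussian limit experiments for the form of the conditional variance under a rough regression function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference on the variance function, up to a constant factor, in fixed design regression with i.i.d.\ errors. The regression function is only H\"older continuous of order $0<\alpha\le 1/2$, and the log-variance has smoothness $\gamma>1/2$. The error law is unknown, but lies in a small fixed weak neighbourhood of a law with a smooth, regular density. We show that the problem amounts to observing finitely many independent white noise models. Each carries one part of the Fisher information for scale, and the regression function acts only by adding an unknown bias of order $n^{-j\alpha}$ to the model with index $j$. The comparison holds in total variation and in both directions, up to an arbitrarily small relative change of the sample size and constant factors in the bias bounds. Near a non-normal law one of the models is free of bias for every $\alpha$, and its martingale transform gives asymptotically distribution free tests. Apart from boundary cases, we also determine when a single white noise model suffices. The set of such $\alpha$ need not be an interval.
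\end{abstract}

\section{Introduction}

Suppose that responses
\begin{equation}\label{1.1}
Y_i=m(t_i)+\sigma(t_i)\eps_i,\qquad i=1,\dots,n,
\end{equation}
are recorded at design points given by $F(t_i)=i/(n+1)$. Here $F$ has a density $f$ on $[0,1]$ which is bounded away from zero and infinity, and the errors are i.i.d.\ with mean 0 and variance 1. The usual hypotheses about $\sigma^2$, such as homoscedasticity or a linear or log-linear model, are not affected if $\sigma$ is multiplied by a constant. They are statements about the {\it form}
\begin{equation}\label{1.2}
g=\log\sigma-\int_0^1\log\sigma\,dF .
\end{equation}
The constant, the regression function $m$ and the error law are nuisance parameters.

Dette and Hetzler (2008) looked for a test of such hypotheses which is asymptotically distribution free, detects alternatives at distance $n^{-1/2}$, and needs as little smoothness as possible. They applied the martingale transform of Khmaladze (1981) to partial sums of squared pseudo residuals, and obtained a Brownian limit under H\"older conditions of order larger than $1/2$. For a regression function of smaller order $\alpha$, the available theory mainly concerns rates. Wang, Brown, Cai and Levine (2008) proved that $m$ contributes an error of order $n^{-2\alpha}$ to the estimation of $\sigma^2$. Kotekal and Kundu (2023) found the same term in the separation rate for testing homoscedasticity. Both lower bounds hold for normal errors, and they exclude the rate $n^{-1/2}$ if $\alpha<1/4$. For random designs see Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026).

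A rate describes one decision problem. To describe all of them, one approximates the experiment itself, as Brown and Low (1996) did for the regression function. Grama and Nussbaum (1998, 2002) obtained white noise approximations which cover the variance function when $m$ and the error law are known. Carter (2007) allowed both $m$ and $\sigma$ to be unknown, for normal errors and a smoother $m$ than here. Cai and Zhou (2009) treated the regression function, of order larger than $3/4$, under an unknown symmetric error law. We know of no approximation for the variance function in the presence of a rough regression function.

This paper gives one for every $0<\alpha\le1/2$, provided that $g$ has smoothness $\gamma>1/2$ and the error law lies in a fixed neighbourhood of a sufficiently regular law $P_0$. In general it is not a single white noise model. With $K=\lfloor 1/(2\alpha)\rfloor$, it consists of the independent {\it channels}
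\begin{equation}\label{1.3}
dZ_j(t)=\big(g(t)+b_j(t)\big)\,dF(t)+(nI_j)^{-1/2}\,dW_j(F(t)),\qquad j=2,\dots,K+1 .
\end{equation}
The numbers $I_j$ are explicit and add up to the Fisher information for scale when the location is unknown. For $j\le K$ the function $b_j$ is an arbitrary unknown bias of order $n^{-j\alpha}$, while $b_{K+1}=0$. We transform the data into (\ref{1.3}) and (\ref{1.3}) back into regression data. The two statements match up to an arbitrarily small fraction of the sample size and constant factors in the bounds for the $b_j$.

For normal errors all information lies in channel 2, which explains the term $n^{-2\alpha}$. For every other $P_0$ the unbiased channel carries positive information, so the aim of Dette and Hetzler (2008) can be reached for every $\alpha>0$. A biased channel helps against alternatives whose height exceeds its bias, and is useless against flatter ones. Hence alternatives of equal $L^2$-norm need not be equally hard to detect. For logistic errors and $\gamma=1$, for example, a single white noise model describes the problem if $\alpha>1/4$. It fails to do so if $1/6<\alpha<1/4$, and does so again if $1/8<\alpha<1/6$.

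Unlike Dette and Hetzler (2008), we do not let the error law vary with $t$. This restriction matters: otherwise random fluctuations of $m$ of size $n^{-\alpha}$ can be moved into the errors, where they change $\sigma^2$ by $n^{-2\alpha}$.

Several ingredients come from earlier work. The $I_j$ arise by projecting the score on the derivatives introduced by Bhattacharyya (1946), as in Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024). Identification through non-normality goes back at least to Reiers{\o}l (1950). That non-normal noise permits orthogonality of higher order was shown for the partially linear model by Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025). Priors for $m$ with matched moments are due to Wang et al.\ (2008). Unbiased estimation by adding imaginary Gaussian noise is classical [see Stefanski (1989)]. Positive parts of signed kernels were used to compare experiments by Lou, Bresler and Pananjady (2024).

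Section 2 states the main theorem, and its two directions are proved in Sections 3 and 4. Section 5 draws the consequences for testing and works out an example. A technical lemma is proved in the appendix.

\section{The Gaussian experiment and the main result}

Let $\cH^\gamma(L)$ be the set of functions on $[0,1]$ whose derivatives of order $0,\dots,\lceil\gamma\rceil-1$ are bounded by $L$, the last one being H\"older continuous with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. Throughout we fix $L>0$ and $0<\alpha\le 1/2<\gamma$, and we assume
\begin{equation}\label{2.1}
m\in\cH^\alpha(L),\qquad \sigma=\sigma_0e^{g},\qquad |\log\sigma_0|\le L,\qquad g\in\cH^\gamma(L),\qquad \int g\,dF=0 .
\end{equation}
For a law $P$ we write $\wh P$ for its characteristic function and $h_P(u)=u\wh P'(u)/\wh P(u)$. Neighbourhoods are taken in the weak topology, among the laws with mean 0 and variance 1. Their centre $P_0$ is assumed to satisfy the following condition.
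\begin{description}
\item[(R)] $P_0$ has a positive, infinitely differentiable density $p$. For all integers $0\le l\le j$ the function $x^lp^{(j)}(x)/p(x)$ has finite moments of every order under $P_0$. The function $\wh P_0$ does not vanish identically on any interval.
\end{description}
Examples are the normal and logistic laws, finite normal mixtures, and Student laws with more than two degrees of freedom. The other members of a neighbourhood need not have a density or a third moment.

Consider the scores
\[
s_0(x)=-1-x\,\frac{p'(x)}{p(x)},\qquad s_l(x)=(-1)^l\,\frac{p^{(l)}(x)}{p(x)},\quad l\ge1,
\]
as elements of $L^2(P_0)$. Integration by parts gives
\begin{equation}\label{2.2}
\int e^{\ii ux}s_0\,dP_0=u\wh P_0'(u),\qquad \int e^{\ii ux}s_l\,dP_0=(\ii u)^l\wh P_0(u).
\end{equation}
Let $\Pi_j$ be the orthogonal projection on the span of $s_1,\dots,s_j$, with $\Pi_0=0$. For $K=\lfloor1/(2\alpha)\rfloor$ we decompose $s_0$ into the orthogonal parts
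\begin{equation}\label{2.3}
\chi_j=(\Pi_j-\Pi_{j-1})s_0\quad(1\le j\le K),\qquad \chi_{K+1}=s_0-\Pi_Ks_0 ,
\end{equation}
and put
\[
I_j=\int\chi_j^2\,dP_0,\qquad \cJ=\{j:\ 2\le j\le K+1,\ I_j>0\}.
\]
We speak of the {\it exceptional case} if $P_0$ is normal and $K\ge2$. Then $s_0=s_2$, so that $\cJ=\{2\}$ and $I_2=2$.

\bigskip

{\bf Lemma 2.1.} {\it Outside the exceptional case, $\re h_{P_0}$ does not agree with an even polynomial of degree at most $K$ on any interval $(0,u_0]$, and $I_{K+1}>0$.}

\medskip

{\bf Proof.} Suppose that it agrees with such a polynomial. Since $\re h_{P_0}(u)\sim-u^2$ as $u\to0$, we have $K\ge 2$, and $|\wh P_0|^2=e^Q$ near 0 for a polynomial $Q$. We use three classical theorems [see Lukacs (1970)]. A characteristic function which agrees near 0 with an entire function agrees with it on the real line. If $e^Q$ is a characteristic function, then $Q$ has degree at most 2 (Marcinkiewicz). Every convolution factor of a normal law is normal (Cram\'er). Thus $P_0$ is normal, which is the exceptional case. Finally, if $I_{K+1}=0$, then (\ref{2.2}) gives $h_{P_0}(u)=\sum_{l\le K}a_l(\ii u)^l$ near 0 with real $a_l$, and the real part of this is an even polynomial. \hfill$\Box$

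\bigskip

An experiment with nuisance parameters assigns to each form $g$ a set of laws. For two sequences $\mathcal E_n=(\mathcal P_{n,g})_g$ and $\mathcal F_n=(\mathcal Q_{n,g})_g$ we write $\mathcal E_n\succeq\mathcal F_n$ if there are Markov kernels $\mathcal K_n$ with
\begin{equation}\label{2.4}
\sup_g\ \sup_{P\in\mathcal P_{n,g}}\ \inf_{Q\in\,{\rm conv}\,\mathcal Q_{n,g}}\|\mathcal K_nP-Q\|_{TV}\longrightarrow0 .
\end{equation}
The kernels depend neither on $g$ nor on the nuisance parameters. The relation is transitive, and it has the usual meaning. Take any loss with values in $[0,1]$ which depends on the parameters only through $g$, and any procedure in $\mathcal F_n$. Composed with $\mathcal K_n$, it becomes a procedure in $\mathcal E_n$ whose risk, maximized over the nuisance parameters, is larger by at most $o(1)$, uniformly in $g$. The families which we mix below are separable in total variation, so general mixtures may be used in place of convex combinations in (\ref{2.4}).

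Let $\cR_n(\cU)$ be the experiment (\ref{1.1}), (\ref{2.1}) with nuisance parameters $m$, $\sigma_0$ and an error law $P\in\cU$. Let $\cR_n^0$ be the subexperiment with $P=P_0$ and $\sigma_0=1$. For $c,a>0$ let $\cG_n(c,a)$ be the experiment in which one observes
\begin{equation}\label{2.5}
dZ_j(t)=\big(g(t)+b_j(t)\big)\,dF(t)+(c\,nI_j)^{-1/2}\,dW_j(F(t)),\qquad t\in[0,1],\quad j\in\cJ .
\end{equation}
The $W_j$ are independent Brownian motions. The nuisance parameters are measurable functions with
\[
\|b_j\|_\infty\le a\,n^{-j\alpha}\quad(j\le K),\qquad b_{K+1}=0 .
\]
We call $cnI_j$ the precision of channel $j$.

\bigskip

{\bf Theorem 2.2.} {\it Let $0<\alpha\le1/2<\gamma$ and let $P_0$ satisfy {\rm (R)}. For every $\eta\in(0,1)$ there are constants $0<\underline a<\overline a$ and a neighbourhood $\cU$ of $P_0$, none depending on $n$, such that}
\begin{equation}\label{2.6}
\cG_n(1+\eta,\underline a)\ \succeq\ \cR_n^0\ \succeq\ \cR_n(\cU)\ \succeq\ \cG_n(1-\eta,\overline a).
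\end{equation}

\bigskip

The middle relation is trivial. The last one is proved in Section 3, and the first one in Section 4.

\bigskip

{\bf Remark 2.3.} The theorem is global in $g$. It is local in the error law in the sense that the kernel may depend on the centre $P_0$, and $\cU$ depends on $\eta$. However, $\cU$ does not shrink as $n$ grows, and one kernel serves all its members. We do not determine the best constants $\underline a$ and $\overline a$.

\section{The transformation of the regression data}

In this and the next section, estimates are uniform in all parameters, and $c,C$ denote positive constants. We put
\[
\delta=n^{-\alpha},\qquad \gamma_1=\min(\gamma,1),\qquad d=|\cJ|,\qquad k=\lfloor n^\kappa\rfloor ,
\]
where $0<\kappa<\alpha/8$ is so small that $(1-\kappa)\gamma_1>1/2$. We also fix an integer $M\ge8/\alpha$. Then $M\ge K$, and the $(M+1)$th power of a quantity of order $n^{-\alpha/4}$ is $O(n^{-2})$. A {\it bin} is an interval $B=F^{-1}((i_1/n,i_2/n])$ with integers $i_1<i_2$. It contains exactly $nF(B)$ design points. The standard normal density on $\mathbb R^d$ is denoted by $\phi$.

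Both directions rest on the following lemma, which is proved in the appendix.

\bigskip

{\bf Lemma 3.1.} {\it Let $A_1,\dots,A_k$ be independent random polynomials on $\mathbb C^d$ of degree at most $M+1$, with real coefficients and $A_l(0)=0$. Assume that every coefficient is bounded by $k^{1/100}$ and has an expectation of modulus at most $1/k$. Assume also that $\E[\nabla A_l(0)\nabla A_l(0)^T]\le v\,{\rm Id}$ for some $v<1$. Put $R=\log k$ and
\begin{equation}\label{3.1}
\Lambda(w)=\prod_{l=1}^k\big(1+A_l(w/\sqrt k)\big),\qquad
G(z)=1_{\{|z|_\infty\le R\}}\int_{|u|_\infty\le R^2}\Lambda(z+\ii u)\phi(u)\,du .
\end{equation}
Then $G$ is real on $\mathbb R^d$. There are $k_0$ and $c>0$, depending only on $d,M,v$, such that for $k\ge k_0$ and $\vartheta\in\mathbb R^d$ with $|\vartheta|\le1$}
\begin{equation}\label{3.2}
\E\int G^-(z)\phi(z-\vartheta)\,dz+\E\Big|\int G(z)\phi(z-\vartheta)\,dz-\Lambda(\vartheta)\Big|\le e^{-cR^2}.
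\end{equation}

\bigskip

The bound $e^{-cR^2}$ tends to zero faster than any power of $n$. We need three further elementary facts.
\begin{description}
\item[(F1)] If $q$ is integrable, the probability density $q^+/\int q^+$ differs from $q$ in $L^1$ by at most $|\int q-1|+2\int q^-$. If $q^+=0$, the bound holds for every probability density.

\item[(F2)] Let $(\mu_l)_{|l|\le M}$, with $\mu_0=1$, be sufficiently close to the moments of the uniform law on $[-1,1]^d$. Then these numbers are the moments of a probability measure on this cube. Indeed, the polynomial of degree at most $M$ with these moments depends linearly on $(\mu_l)$, so it is close to $2^{-d}$ and positive on the cube.

\item[(F3)] For $\emptyset\ne S\subset\{1,\dots,r\}$ let $\omega_S=(-1)^{r-|S|}|S|^r/r!$, and let $\bar x_S$ be the average of $(x_i)_{i\in S}$. If $Q$ is a polynomial of degree at most $r$, then $\sum_S\omega_SQ(\bar x_S)$ is the unique symmetric function of $x_1,\dots,x_r$ which is affine in each argument and equals $Q$ on the diagonal. This is the polarization formula for the homogeneous polynomial $(s,x)\mapsto s^rQ(x/s)$. In particular $\sum_S\omega_S=1$.
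\end{description}

{\bf Proof of $\cR_n(\cU)\succeq\cG_n(1-\eta,\overline a)$.} Locally, the fluctuations of $m$ convolve the error law with a measure of small support. Up to a small remainder, this adds a polynomial to the logarithm of the characteristic function. We therefore use linear functionals of this logarithm which vanish on polynomials. The neighbourhood $\cU$ will be reduced finitely many times.

\medskip

{\it Step 1: the functionals.} Fix a small $\eta'>0$. Consider the functions
\[
\psi(y)=\re\sum_{q=1}^N c_q\Big(\frac{e^{\ii u_qy}}{\wh P_0(u_q)}-1\Big),\qquad c_q\in\mathbb C,\quad u_q>0,\quad \wh P_0(u_q)\ne0 .
\]
By (R) and the uniqueness theorem for Fourier transforms, they are dense among the centred elements of $L^2(P_0)$. A dense subspace stays dense after intersection with a closed subspace of finite codimension. Hence for $j\in\cJ$ we can approximate $\chi_j/\sqrt{I_j}$ by such a function $\psi_j$ which is orthogonal to $s_1,\dots,s_{j-1}$. We use common frequencies $u_q$ and write $c_{jq}$ for the coefficients. The approximation is chosen so close that the Gram matrix of the $\psi_j$ is at most $(1+\eta'){\rm Id}$ and $\langle\psi_j,s_0\rangle\ge(1-\eta')\sqrt{I_j}$.

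For a function $\varphi$ of $u$ put $\ell_j(\varphi)=\re\sum_qc_{jq}\varphi(u_q)$. By (\ref{2.2}),
\begin{equation}\label{3.3}
\ell_j\big((\ii u)^l\big)=0\quad(1\le l<j),\qquad \ell_j(h_{P_0})\ge(1-\eta')\sqrt{I_j}.
\end{equation}
Let $\nu$ be a probability measure whose support has small diameter $\Delta$. For bounded $u$ we have $\log\wh\nu(u)=\sum_{l\ge1}a_l(\ii u)^l$ with real $a_l$, and Cauchy's estimate gives $|a_l|\le(C\Delta)^l$ for $l\ge2$. Therefore
\begin{equation}\label{3.4}
\ell_j(\log\wh\nu)=O(\Delta^j),\qquad \ell_j(h_\nu)=O(\Delta^j).
\end{equation}

{\it Step 2: pilot estimates.} Let $r\ge M$ be a large integer, to be fixed in Step 3. Divide the unit interval into bins with $k(r+2)$ or $k(r+2)+1$ design points. In each bin, cut the first $k(r+2)$ observations into $k$ runs of length $r+2$. The first two observations of a run form a {\it pilot pair}, and the other $r$ form a {\it group}. Let $\sigma_B$ be the value of $\sigma$ at the right end of $B$.

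Choose $\zeta>0$ with $\gamma_1(1/2-4\zeta)\ge1/4+\zeta$. Put $\rho=n^{-1/4-\zeta}$, except that $\rho=n^{-1/4-\zeta}+\delta^2$ in the exceptional case. From the pilot pairs we construct statistics $\tilde m_B,\tilde\sigma_B,\varphi_q,\lambda_j$ such that, with probability tending to one, for all $B,q,j$,
\begin{gather}
\sup_{t\in B}|\tilde m_B-m(t)|=O(n^{-\alpha/4}),\qquad \tau_B:=\log(\sigma_B/\tilde\sigma_B)-x_P=O(\rho),\label{3.5}\\
\varphi_q-\wh P_*(u_q)=O(n^{-\alpha/4}),\qquad \lambda_j-\ell_j(h_{P_*})=O\big(\delta^{j/2}+\rho+n^{-1/4}\log n\big).\label{3.6}
\end{gather}
Here $x_P$ is a number which depends only on $P$ and tends to 0 as $P\to P_0$, and $P_*$ is the law of $e^{x_P}\eps_1$. Since $|\wh P''|\le1$, both $\wh P$ and $\wh P'$ converge locally uniformly as $P\to P_0$.

Let $\tilde m_B$ be the average of the $\lfloor n^{2/3}\rfloor$ pilot responses nearest to $B$. By Kolmogorov's inequality, all partial sums of the pilot errors $\sigma(t_i)\eps_i$ are at most $\sqrt n\log n$ in modulus, with probability tending to one. The error of $\tilde m_B$ is then $O(n^{-1/6}\log n+n^{-\alpha/3})$, as required.

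The scale is estimated from pseudo residuals. Let $C_B(u)$ be the average of $\cos\{u(Y_{i+1}-Y_i)\}$ over the $\lfloor n^{1/2+4\zeta}\rfloor$ pilot pairs nearest to $B$. With probability tending to one, all these functions have Lipschitz constant at most $n$. Hoeffding's inequality on a grid of mesh $n^{-2}$ and the choice of $\zeta$ give, with probability tending to one,
\begin{equation}\label{3.7}
C_B(u)=|\wh P(\sigma_Bu)|^2\,\wh\nu_B(u)+O(n^{-1/4-\zeta})
\end{equation}
for all $B$ and all $u$ in a given bounded set. Here $\nu_B$ is the symmetrized empirical law of the differences $m(t_{i+1})-m(t_i)$, whose support has diameter $O(\delta)$.

Choose $u_0>0$ such that $\wh P_0$ has no zero in $[0,2u_0]$. By Lemma 2.1 there is a finite real linear combination $\ell_0$ of evaluations at points of $(0,u_0]$ with
\[
\ell_0(\re h_{P_0})=1,\qquad \ell_0(u^{2l})=0\quad(2\le2l\le K).
\]
In the exceptional case we impose only the first condition. The function $U_P(x)=\ell_0(\log|\wh P(e^x\,\cdot)|)$ satisfies $U_{P_0}'(0)=1$. For a small $\eps_0>0$ and a small $\cU$ we therefore have $U_P'\ge1/2$ on $[-3\eps_0,3\eps_0]$, and the equation $U_P(x)=U_{P_0}(0)$ has a solution $x_P$ with $|x_P|\le\eps_0/2$. Clearly $x_P\to0$ as $P\to P_0$. By (\ref{3.7}) and the expansion of $\log\wh\nu_B$, which contains only even powers,
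\begin{equation}\label{3.8}
\tfrac12\,\ell_0\big(\log C_B(\cdot/s)\big)=U_P\big(\log(\sigma_B/s)\big)+O(\rho)\qquad\text{if }|\log(\sigma_B/s)|\le3\eps_0 .
\end{equation}
Let $\check\sigma_B$ minimize $\sup_{0\le u\le1}|C_B(u)-|\wh P_0(su)|^2|$ over $|\log s|\le2L$. On this compact set the map $s\mapsto|\wh P_0(s\,\cdot)|^2\in C[0,1]$ is continuous and injective. So $|\log(\check\sigma_B/\sigma_B)|\le\eps_0$ for small $\cU$ and large $n$. Let $\tilde\sigma_B$ be the smallest $s$ with $|\log(s/\check\sigma_B)|\le2\eps_0$ at which the left side of (\ref{3.8}) equals $U_{P_0}(0)$. It exists by the intermediate value theorem, and it satisfies (\ref{3.5}).

For (\ref{3.6}), let $B$ be the first bin and take the $\lfloor\sqrt n\rfloor$ pilot responses which follow those used for $\tilde\sigma_B$. Let $\tilde P$ be the empirical law of $Y_i/\tilde\sigma_B$ over these indices, and let $\nu$ be that of $m(t_i)/\tilde\sigma_B$. The support of $\nu$ has diameter $O(\delta^{1/2})$, and $\sigma(t_i)/\tilde\sigma_B=e^{x_P}+O(\rho)$. We apply Chebyshev's inequality conditionally on $\tilde\sigma_B$. At the points $u_q$, the characteristic function of $\tilde P$ and its derivative then differ from those of $P_**\nu$ by $O(\rho+n^{-1/4}\log n)$, with probability tending to one. We put
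\[
\varphi_q=\int e^{\ii u_q(y-\tilde m_B/\tilde\sigma_B)}\,\tilde P(dy),\qquad \lambda_j=\ell_j(h_{\tilde P}).
\]
Since $h_{P_**\nu}=h_{P_*}+h_\nu$, the estimates (\ref{3.6}) follow from (\ref{3.4}) and (\ref{3.5}).

From now on we condition on the pilot pairs and assume (\ref{3.5}) and (\ref{3.6}). For small $\cU$ the $\varphi_q$ are bounded away from zero, and $\lambda_j\ge(1-2\eta')\sqrt{I_j}$. Whenever a construction is undefined, the kernel returns a fixed value.

\medskip

{\it Step 3: one polynomial for each group.} For an observation in a group of the bin $B$ put
\[
y_i=\frac{Y_i-\tilde m_B}{\tilde\sigma_B},\qquad X_i=\Big(\frac{e^{\ii u_qy_i}}{\varphi_q}-1\Big)_{q=1}^N\in\mathbb C^N=\mathbb R^{2N}.
\]
With $\mu_i=(m(t_i)-\tilde m_B)/\tilde\sigma_B$ we have
\begin{equation}\label{3.9}
\E X_i=\theta_i+O\big((k/n)^{\gamma_1}\big),\qquad
\theta_i=\Big(\frac{e^{\ii u_q\mu_i}\wh P_*(e^{\tau_B}u_q)}{\varphi_q}-1\Big)_{q=1}^N=O(n^{-\alpha/4}).
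\end{equation}
For small $\theta=(\theta^{(q)})_q$ and small $\tau$ define vectors $\Gamma(\theta)$ and $\Gamma^0(\tau)$ in $\mathbb R^d$ by
\[
\Gamma_j(\theta)=\re\sum_qc_{jq}\log(1+\theta^{(q)}),\qquad
\Gamma_j^0(\tau)=\re\sum_qc_{jq}\log\frac{\wh P_*(e^\tau u_q)}{\varphi_q},\qquad j\in\cJ .
\]
For a subset $S$ of a group let $\nu_S$ be the empirical law of $(\mu_i)_{i\in S}$. Its support has diameter $O(\delta)$. Hence (\ref{3.4}) gives
\begin{equation}\label{3.10}
\Gamma(\bar\theta_S)=\Gamma^0(\tau_B)+\xi_S,\qquad \xi_{S,j}=\ell_j(\log\wh\nu_S)=O(\delta^j).
\end{equation}

Put $\varrho^2=r/(1+2\eta')$, and let $\xi$ be uniformly distributed on the box $\Xi=\prod_{j\in\cJ}[-a\delta^j,a\delta^j]$, where $a$ is a large constant. Take the Taylor polynomial of degree $M$ at the origin of
\[
(\theta,\xi)\longmapsto\exp\{\varrho\,w^T(\Gamma(\theta)+\xi)\},
\]
and denote its expectation over $\xi$ by $\Psi_w(\theta)$. This is a polynomial of degree at most $M$ in $\theta$ and in $w$, and $\Psi_0=1$. To the group we attach the polynomial $A$ given by
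\begin{equation}\label{3.11}
1+A(w)=\sum_S\omega_S\Psi_w(\bar X_S).
\end{equation}
By (F3) the right side is affine in each $X_i$. So its expectation is obtained by replacing each $X_i$ by $\E X_i$. In particular the coefficients of $A$, which are bounded, have expectations of order $n^{-\alpha/4}=o(1/k)$.

Consider the signed measure $\sum_S\omega_S\mathcal L(\xi_S+\xi)$, where $\mathcal L$ denotes the law. After rescaling $\Xi$ to $[-1,1]^d$, its moments up to order $M$ differ from those of the uniform law by $O(1/a)$. For large $a$, (F2) provides a probability measure $\pi$ on $\Xi$ with the same moments. Now (\ref{3.9}), (\ref{3.10}) and Taylor's formula show that, for complex $|w|\le1$,
\begin{equation}\label{3.12}
\E[1+A(w)]=\int\exp\{\varrho\,w^T(\Gamma^0(\tau_B)+\xi)\}\,\pi(d\xi)+O\big(|w|(k/n)^{\gamma_1}\big).
\end{equation}

It remains to check the variance condition of Lemma 3.1. By (F3), $\nabla A(0)/\varrho$ is the sum over $l=1,\dots,M$ of the $U$-statistics in the $X_i$ with the $l$-linear kernels $\Gamma^{(l)}(0)/l!$. Suppose first that the $y_i$ have law $P_0$ and that $\varphi_q=\wh P_0(u_q)$. Then the $X_i$ are centred, so these statistics are uncorrelated, and those with $l\ge2$ have second moments $O(r^{-2})$. The first one is $r^{-1}\sum_i(\psi_j(y_i))_{j\in\cJ}$. Thus
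\[
\E[\nabla A(0)\nabla A(0)^T]\le\frac{1+\eta'+O(1/r)}{1+2\eta'}\,{\rm Id}.
\]
We fix $r$ so large that the factor is smaller than 1 and $r/(r+3)\ge1-\eta'$. The vector $\nabla A(0)$ is a trigonometric polynomial in the $y_i$ whose coefficients are continuous in the $\varphi_q$. For small $\cU$ and large $n$, the bound therefore holds with some factor $v<1$ in the actual situation as well.

\medskip

{\it Step 4: one Gaussian vector for each bin.} Form $\Lambda$ and $G$ from the $k$ groups in $B$, and draw $z_B$ from the density proportional to $G^+\phi$. By (F1) and Lemma 3.1 with $\vartheta=0$, the density of $z_B$ differs from $\phi\E G$ by $O(e^{-cR^2})$ in $L^1$.

Let $\bar\xi_B\in\Xi$ be the average of $k$ independent vectors whose laws are the measures $\pi$ of the $k$ groups. Put
\[
\vartheta_B=\varrho\sqrt k\,\big(\Gamma^0(\tau_B)+\bar\xi_B\big)=O(\sqrt k\,n^{-\alpha/4}),\qquad \epsilon_n=R^2\sqrt k\,(k/n)^{\gamma_1}.
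\]
Multiplying the equations (\ref{3.12}) gives $\E\Lambda(w)=\E\exp(w^T\vartheta_B)+O(\epsilon_n)$ for $|w|=O(R^2)$. Hence, for $|z|_\infty\le R$,
\[
\E G(z)=q_B(z)+O(\epsilon_n),\qquad q_B(z)=\E\exp\big(z^T\vartheta_B-|\vartheta_B|^2/2\big)=1+o(1).
\]
The function $\phi q_B$ is the density of the normal mixture $N(\vartheta_B,{\rm Id})$. We use the inequality
\[
(\sqrt x-\sqrt y)^2\le2|x-x'|+2(x'-y)^2/y\qquad(x\ge0,\ y>0,\ x'\in\mathbb R)
\]
with $x'=\phi\E G$. It shows that the squared Hellinger distance between the law of $z_B$ and this mixture is $O(\epsilon_n^2)$. The bins are independent and their number is at most $n/k$. Moreover
\[
(n/k)\,\epsilon_n^2=nR^4(k/n)^{2\gamma_1}\longrightarrow0 .
\]
Up to $o(1)$ in total variation we may thus assume that, given all $\bar\xi_B$, the $z_B$ are independent with laws $N(\vartheta_B,{\rm Id})$.

\medskip

{\it Step 5: the channels.} Given the $\bar\xi_B$, the variables
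\[
\log\tilde\sigma_B+\frac{z_{B,j}}{\varrho\sqrt k\,\lambda_j}
\]
are independent and normal. If $\eta'$ was chosen small enough, their variances are at most $\{(1-\eta)nI_jF(B)\}^{-1}$. We have $\Gamma_j^0(\tau)=\Gamma_j^0(0)+\tau\ell_j(h_{P_*})+O(\tau^2)$. So for every $t\in B$ their means equal
\[
g(t)+c_j+O\big(\delta^j+\rho^2+\rho\,|\lambda_j-\ell_j(h_{P_*})|+(k/n)^{\gamma_1}\big),
\]
where $c_j=\log\sigma_0-x_P+\Gamma_j^0(0)/\lambda_j$ does not depend on $B$. By (\ref{3.6}) and $2\rho\delta^{j/2}\le\rho^2+\delta^j$, the remainder is $O(\delta^j+n^{-1/2-c})$. In the exceptional case this uses that only $j=2$ occurs.

Add independent normal variables to reach the stated bound for the variances, multiply by $F(B)$, and interpolate by independent Brownian bridges. This produces independent white noise observations $Z_j$ with precisions $(1-\eta)nI_j$ and piecewise constant drifts. Next replace $Z_j(t)$ by $Z_j(t)-F(t)(Z_j(1)-N_j)$, with independent centred normal $N_j$ of variance $\{(1-\eta)nI_j\}^{-1}$. The law of the noise is unchanged, and the $F$-mean is subtracted from the drift, which removes $c_j$.

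Since $\int g\,dF=0$, the new drift is $g+b_j$ with $\|b_j\|_\infty=O(\delta^j+n^{-1/2-c})$. The $b_j$ are functions of the pilot pairs and the $\bar\xi_B$, on which we have conditioned. For $j\le K$ we have $\delta^j\ge n^{-1/2}$, so $\|b_j\|_\infty\le\overline a\delta^j$ for a constant $\overline a$. For $j=K+1$ we have $\sqrt n\,\|b_j\|_\infty\to0$, and deleting $b_{K+1}$ costs $o(1)$ in total variation. The output is therefore within $o(1)$ of a mixture of laws from $\cG_n(1-\eta,\overline a)$ with the same $g$. \hfill$\Box$

\section{The transformation of the Gaussian experiment}

We now use the function $G$ of Lemma 3.1 in the opposite direction, as a density of the data given $z$. Recall that a white noise observation can be split, by an independent randomization, into two independent observations with the same drift whose precisions add up to the original one.

\bigskip

{\bf Proof of $\cG_n(1+\eta,\underline a)\succeq\cR_n^0$.} Write $\chi_1=x_0s_1$. The variable $\eps_i'=\eps_i-x_0$ has scale score $s_0-\chi_1=\sum_{j\in\cJ}\chi_j$. In this proof $p$ denotes the density of $\eps_i'$, and the $\chi_j$ are translated accordingly. The moment conditions in (R) remain valid. Let $D_\tau$ be the dilation $D_\tau q(y)=e^{-\tau}q(e^{-\tau}y)$. It is an isometry of $L^1$ with generator $q\mapsto-(yq)'$. By (R), translations and dilations of the functions $p^{(l)}$ have Taylor expansions of every order in $L^1$.

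\medskip

{\it Step 1: localization.} Split off a part of precision $\eta nI_j/2$ from each channel. In one of these parts, average over $\lfloor\sqrt n\rfloor$ intervals of equal $F$-measure. With probability tending to one, this estimates $g$ with uniform error $O(\delta^2+n^{-1/4}\log n)$. Passing to a nearest element of a finite $n^{-1}$-net of $\cH^\gamma(L)$, we obtain $\tilde g\in\cH^\gamma(L)$ with $\|\tilde g-g\|_\infty=O(n^{-\alpha/4})$. We condition on such a $\tilde g$.

Divide the unit interval into bins with $k$ or $k+1$ design points. Consider one bin $B$, and write $k$ for its number of points. Let $g_B,\tilde g_B,b_{j,B}$ be the $F$-averages over $B$, and put $\tau=g_B-\tilde g_B$ and $c_1=1+\eta/2$. After centring at $\tilde g_B$ and rescaling, the increments of the remaining channels over $B$ give a vector
\begin{equation}\label{4.1}
z\sim N(\sqrt{c_1k}\,\theta,{\rm Id}),\qquad \theta_j=\sqrt{I_j}\,(\tau+b_{j,B})=O(n^{-\alpha/4}),\quad j\in\cJ .
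\end{equation}

{\it Step 2: a family indexed by $\theta$.} Let $\nu_0$ be the uniform law on $[-a_0\delta,a_0\delta]$. The small constant $a_0$ depends only on $L$ and $f$ and is fixed in Step 4. Outside the exceptional case we have $K+1\in\cJ$ and $b_{K+1}=0$. So (\ref{4.1}) determines $\tau$ and the $b_{j,B}$ as linear functions of $\theta$, and we put
\begin{equation}\label{4.2}
q_\theta=D_\tau\Big[\nu_0*p+\sum_{j\in\cJ,\,j\le K}b_{j,B}\,\chi_j\,p\Big].
\end{equation}
In the exceptional case we put $q_\theta=D_{\theta/\sqrt2}[\nu_0*p]$. We claim that in both cases, at the true parameter,
\begin{equation}\label{4.3}
\Big\|q_\theta-D_\tau\sum_{l=0}^M\frac{(-1)^l\mu_l}{l!}\,p^{(l)}\Big\|_1=O(\delta^{M+1}),
\end{equation}
where $\mu_0=1$ and $|\mu_l-\int x^l\,d\nu_0|\le C\underline a\,\delta^l$, with $C$ independent of $\underline a\le1$.

For (\ref{4.2}) this holds because $\chi_jp$ is a linear combination of $p',\dots,p^{(j)}$ and $|b_{j,B}|\le\underline a\delta^j$. In the exceptional case write $b=b_{2,B}$, so that $q_\theta=D_\tau[D_b\nu_0*D_bp]$. Here $D_bp$ is the normal density with variance $1+s$, where $s=e^{2b}-1=O(\underline a\delta^2)$. By the heat equation it equals $\sum_{l\le M}(s/2)^lp^{(2l)}/l!$ up to $O(|s|^{M+1})$ in $L^1$, and (\ref{4.3}) follows.

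If $\underline a$ is small enough, (F2) gives a probability measure $\nu$ on $[-a_0\delta,a_0\delta]$ with moments $\mu_0,\dots,\mu_M$. Consequently
\begin{equation}\label{4.4}
\|q_\theta-D_\tau(\nu*p)\|_1=O(n^{-2}).
\end{equation}

{\it Step 3: sampling from this family.} Expand the convolution and the dilation in $q_\theta$ to order $M$. For $\theta=O(n^{-\alpha/4})$ this gives
\[
\|q_\theta-(1+A^\circ(\theta,\cdot))\,p\|_1=O(n^{-2}),
\]
where $A^\circ(\theta,y)$ is a polynomial in $\theta$ of degree at most $M+1$. Its coefficients have mean zero under $p$. They are linear combinations, with bounded weights, of the functions $y^lp^{(j)}(y)/p(y)$ with $l\le j\le2M$. The weights in $A^\circ(0,\cdot)$ are $O(\delta)$. Up to weights of the same order, the linear part of $A^\circ$ is
\begin{equation}\label{4.5}
\sum_{j\in\cJ}(\tau+b_{j,B})\chi_j=\sum_{j\in\cJ}\theta_j\,\frac{\chi_j}{\sqrt{I_j}},
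\end{equation}
and the functions $\chi_j/\sqrt{I_j}$ are orthonormal.

Let $\Omega$ be the set on which all these functions $y^lp^{(j)}/p$ are bounded by $k^{1/200}$. By (R), their absolute integrals under $p$ over the complement of $\Omega$ tend to zero faster than any power of $n$. Let $\bar P$ be the probability measure with density proportional to $(1+A^\circ(0,\cdot))\,p\,1_\Omega$. Let $A(\theta,y)$ be the polynomial
\[
\frac{A^\circ(\theta,y)-A^\circ(0,y)}{1+A^\circ(0,y)},
\]
centred at its $\bar P$-expectation. For large $n$ its coefficients are bounded by $k^{1/100}$ on $\Omega$. At the true $\theta$, $(1+A(\theta,\cdot))\bar P$ is a probability measure within $O(n^{-2})$ of $q_\theta$. By (\ref{4.5}), the second moment matrix of $\nabla A(0,\cdot)$ under $\bar P$ tends to the identity.

Since $c_1>1$, Lemma 3.1 applies to $A_l(w)=A(w/\sqrt{c_1},y_l)$ with $(y_1,\dots,y_k)\sim\bar P^k$. Here $\E\Lambda(w)=1$, so $\E G(z)=1+O(e^{-cR^2})$ for $|z|_\infty\le R$. Given the vector $z$ in (\ref{4.1}), draw $(y_1,\dots,y_k)$ from the law whose $\bar P^k$-density is proportional to $G^+(z)$. We apply (F1) and (\ref{3.2}) with $\vartheta=\sqrt{c_1k}\,\theta$. Up to $O(e^{-cR^2})$ in $L^1(\bar P^k)$, the resulting vector has density
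\[
\Lambda(\vartheta)=\prod_{l=1}^k\big(1+A(\theta,y_l)\big).
\]
We do this independently in all bins and use (\ref{4.4}). With total error $O(n^{-1})$ we obtain variables
\[
y_i=e^{\tau}(\eps_i'+\xi_i),\qquad |\xi_i|\le a_0\delta,
\]
where all $\eps_i'$ and $\xi_i$ are independent and $\tau$ belongs to the bin containing $t_i$.

\medskip

{\it Step 4: the regression data.} For $t_i\in B$ return
\[
Y_i=e^{\tilde g_B}y_i+x_0e^{\tilde g(t_i)}=e^{g_B}\eps_i'+e^{g_B}\xi_i+x_0e^{\tilde g(t_i)} .
\]
The Fisher information for scale is finite. Hence replacing every $e^{g_B}\eps_i'$ by $e^{g(t_i)}\eps_i'$ costs $O(n(k/n)^{2\gamma_1})=o(1)$ in squared Hellinger distance. After this replacement
\[
Y_i=m(t_i)+e^{g(t_i)}\eps_i,\qquad m=x_0(e^{\tilde g}-e^g)+m_1,
\]
where $m_1$ interpolates the values $e^{g_B}\xi_i$ linearly and is constant outside $[t_1,t_n]$.

The function $e^{\tilde g}-e^g$ tends to zero uniformly and is bounded in the H\"older norm of order $\gamma_1>\alpha$. So its H\"older norm of order $\alpha$ tends to zero. The design points are at least $c/n$ apart and $|m_1|\le e^La_0n^{-\alpha}$, so $m_1\in\cH^\alpha(L/2)$ for small $a_0$. Thus $m$ is a random element of $\cH^\alpha(L)$ which is independent of the errors. The output is within $o(1)$ of a mixture of laws from $\cR_n^0$ with the same $g$. This completes the proof of Theorem 2.2. \hfill$\Box$

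\section{Consequences for testing}

The assumptions of Theorem 2.2 remain in force. We begin with the log-linear hypothesis
\begin{equation}\label{5.1}
H_0:\ \log\sigma(t)=\theta^Tx(t)\quad\text{for some }\theta\text{ and all }t\in[0,1].
\end{equation}
Here $x$ is a continuously differentiable vector function with first component 1, and we assume that $H(t)=\int_t^1xx^T\,dF$ is nonsingular for $t<1$. The martingale transform is
\[
(TS)(t)=S(t)-\int_0^tx^T(y)H^{-1}(y)\int_y^1x(s)\,S(ds)\,F(dy),\qquad 0\le t<1 .
\]
It maps $W\circ F$ to a process with the same law [Khmaladze (1981)]. Outside the exceptional case put $N_n=(1-\eta)nI_{K+1}$ and $S_n=\sqrt{N_n}\,Z_{K+1}$, where $Z_{K+1}$ is computed from the data by the randomized transformation of Section 3. Since measurable maps do not increase total variation distances, we obtain the following result.

\bigskip

{\bf Corollary 5.1.} {\it Suppose that $P_0$ is not normal or that $\alpha>1/4$. Uniformly over $\cR_n(\cU)$, the law of $\{TS_n(t)\}_{t<1}$ is within $o(1)$ in total variation of the law of
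\begin{equation}\label{5.2}
W(F(t))+\sqrt{N_n}\int_0^t\Big(g(y)-x^T(y)H^{-1}(y)\int_y^1xg\,dF\Big)F(dy),\qquad t<1 .
\end{equation}
Under $H_0$ the second term vanishes, so every measurable functional of $TS_n$ is asymptotically distribution free.}

\bigskip

If the integrand in (\ref{5.2}) vanishes, then $H^{-1}(y)\int_y^1xg\,dF$ has derivative zero, and $H_0$ holds. So a local alternative of order $n^{-1/2}$ in any fixed direction outside the hypothesis produces a nonzero limiting drift, however small $\alpha$ may be.

The biased channels matter for alternatives which are concentrated on short intervals. For $0<\beta\le1/2$ put
\[
I^*(\beta)=\sum_{j\in\cJ,\ j\alpha>\beta}I_j .
\]
We consider forms $g_n$ satisfying (\ref{2.1}) and
\begin{equation}\label{5.3}
\|g_n\|_\infty=O(n^{-\beta}),\qquad \int|g_n|\,dF=O(n^{\beta-1}),\qquad n\int g_n^2\,dF\to\Delta^2,\quad \Delta>0 .
\end{equation}
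They exist for every $\gamma/(2\gamma+1)<\beta\le1/2$: combine two adjacent smooth bumps of opposite sign, with heights of order $n^{-\beta}$ and widths of order $n^{2\beta-1}$. The {\it maximin power} is the largest power which a test of $g=0$ against $g=g_n$ can guarantee for all nuisance parameters, if it keeps the level $\alpha_0\in(0,1)$ for all of them. Let $\Phi$ be the standard normal distribution function.

\bigskip

{\bf Corollary 5.2.} {\it Assume (\ref{5.3}) with $\beta\ne j\alpha$ for all $j\in\cJ$. The maximin power in $\cR_n^0$ converges to
\begin{equation}\label{5.4}
\Phi\big(\Delta\sqrt{I^*(\beta)}-\Phi^{-1}(1-\alpha_0)\big).
\end{equation}
In $\cR_n(\cU)$ this value is asymptotically attained up to any prescribed error, if $\cU$ is small enough.}

\medskip

{\bf Proof.} In $\cG_n(1+\eta,\underline a)$ take all $b_j=0$ under the hypothesis. Under the alternative take $b_j=-g_n$ if $j\alpha<\beta$ and $b_j=0$ otherwise, which is admissible for large $n$. The channels with $j\alpha<\beta$ then have the same law in both cases. By the Neyman--Pearson lemma and Theorem 2.2, the upper limit of the maximin power is at most (\ref{5.4}) with $I^*$ replaced by $(1+\eta)I^*$.

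For the converse we may assume $I^*(\beta)>0$. In $\cG_n(1-\eta,\overline a)$ use the statistic $n\sum_{j\alpha>\beta}I_j\int g_n\,dZ_j$. The function $b_j$ changes its mean by $O(n\delta^j\int|g_n|\,dF)=O(n^{\beta-j\alpha})=o(1)$. Hence it attains (\ref{5.4}) with $I^*$ replaced by $(1-\eta)I^*$. Apply Theorem 2.2 and let $\eta\to0$. \hfill$\Box$

\bigskip

Let $\cW_n(I)$ be the single white noise model $dZ=g\,dF+(nI)^{-1/2}dW(F)$, which has no nuisance parameter.

\bigskip

{\bf Corollary 5.3.} {\it (a) Suppose that $P_0$ is not normal or that $\alpha>1/4$. If no $j\in\cJ$ satisfies $\gamma/(2\gamma+1)\le j\alpha\le1/2$, then for every $\eta\in(0,1)$ there is a neighbourhood $\cU$ with
\[
\cW_n\big((1+\eta)I_{K+1}\big)\succeq\cR_n^0\succeq\cR_n(\cU)\succeq\cW_n\big((1-\eta)I_{K+1}\big).
\]
(b) If some $j\in\cJ$ satisfies $\gamma/(2\gamma+1)<j\alpha<1/2$, then there is no $I>0$ such that $\cW_n((1+\eta)I)\succeq\cR_n^0\succeq\cW_n((1-\eta)I)$ for all $\eta\in(0,1)$.}

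\medskip

{\bf Proof.} (a) The last relation follows from Theorem 2.2 by discarding the biased channels. For the first one, split off a part of precision $\eta nI_{K+1}/2$. Project $dZ/f$ from this part on piecewise polynomials of degree $\lceil\gamma\rceil-1$, using intervals with length of order $n^{-1/(2\gamma+1)}$. With probability tending to one, the result $\tilde g$ satisfies
\[
\|\tilde g-g\|_\infty\le n^{-\gamma/(2\gamma+1)}\log n=o(\delta^j)\qquad\text{for all }j\in\cJ,\ j\le K .
\]
Simulate these channels with drift $\tilde g$, that is, with $b_j=\tilde g-g$, and use the remaining part of $Z$ as channel $K+1$. This shows $\cW_n((1+\eta)I_{K+1})\succeq\cG_n(1+\eta/2,a)$ for every $a>0$, and Theorem 2.2 applies.

(b) Otherwise the maximin power against any sequence (\ref{5.3}) would converge to (\ref{5.4}) with $I$ in place of $I^*(\beta)$. By Corollary 5.2 we would have $I^*(\beta)=I$ for all but finitely many $\beta\in(\gamma/(2\gamma+1),1/2)$. But $I^*$ has a jump of size $I_j>0$ at the interior point $j\alpha$. \hfill$\Box$

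\bigskip

{\bf Example 5.4.} Let the errors be logistic. The $I_j$ do not depend on the scale, so we may use the standard logistic density. Then $v=\tanh(x/2)$ is uniform on $[-1,1]$, $s_0=xv-1$, and $s_l$ is a centred polynomial of degree $l$ in $v$. Hence (\ref{2.3}) is the expansion of $s_0$ in the Legendre polynomials $L_j(v)$. Legendre's equation gives $\E[xL_l]=2/(l(l+1))$ for odd $l$. By the three-term recursion, $\E[s_0L_j]=2/((j-1)(j+2))$ for even $j\ge2$. For $j\le K$ we obtain
\[
I_j=\frac{4(2j+1)}{(j-1)^2(j+2)^2}\quad(j\text{ even}),\qquad I_j=0\quad(j\text{ odd}),
\]
and $I_{K+1}$ is the rest of the total information $(\pi^2+3)/9$. Table 5.1 shows the outcome for $\gamma=1$.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$\alpha$ & $I^*(1/2)$ & $I^*(\beta)$ for $\beta$ just above $1/3$ & single white noise\\
\hline
$(1/4,\,1/2]$ & 1.430 & 1.430 & yes\\
$(1/6,\,1/4)$ & 0.180 & 1.430 & no\\
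$(1/8,\,1/6)$ & 0.180 & 0.180 & yes\\
$(1/12,\,1/8)$ & 0.069 & 0.180 & no\\
\hline
\end{tabular}
\end{center}

{\bf Table 5.1.} {\it Information available against flat and against concentrated alternatives, for logistic errors and $\gamma=1$. The last column is given by Corollary 5.3.}

\section{Appendix: Proof of Lemma 3.1}

Since $\Lambda$ has real coefficients, the substitution $u\to-u$ shows that $G$ is real. Put $x_l=\nabla A_l(0)$. All estimates below are uniform over complex $w$ with $|w|=O(R^2)$. The assumptions on the coefficients give
\[
\E\big|1+A_l(w/\sqrt k)\big|^2\le1+v|w|^2/k+O(k^{-4/3}).
\]
By independence and Minkowski's inequality,
\begin{equation}\label{6.1}
\E|\Lambda(w)|^2\le2e^{v|w|^2},\qquad \big(\E G(z)^2\big)^{1/2}\le Ce^{v|z|^2/2}.
\end{equation}

Consider first the second term in (\ref{3.2}). Write $z+\ii u=\vartheta+\omega$. Then $\int G(z)\phi(z-\vartheta)\,dz$ is the integral of $(2\pi)^{-d}\Lambda(\vartheta+\omega)e^{-|\omega|^2/2}$ over a set which contains the polydisc $\{\max_j|\omega_j|\le R/2\}$. By the mean value property, the polydisc contributes $\Lambda(\vartheta)(1+O(e^{-R^2/8}))$. By (\ref{6.1}), the rest has expected modulus at most
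\[
C\int_{|\omega|\ge R/2}\exp\big(v|\vartheta+\omega|^2/2-|\omega|^2/2\big)\,d\omega=O(e^{-cR^2}).
\]
Since $\E|\Lambda(\vartheta)|$ is bounded, this settles the second term.

For the first term put
\[
S=\frac1{\sqrt k}\sum_{l=1}^kx_l,\qquad V=\frac1k\sum_{l=1}^k\E[x_lx_l^T],\qquad \tilde V=\frac1k\sum_{l=1}^k\big(x_lx_l^T-\nabla^2A_l(0)\big).
\]
We have $0\le V\le v\,{\rm Id}$, $\E S=O(k^{-1/2})$ and $\E\tilde V=V+O(1/k)$. By the inequalities of Bernstein and Hoeffding, the event
\[
\mathcal A=\big\{|S|\le R,\ \|\tilde V-V\|\le k^{-1/4}\big\}
\]
has probability $1-O(e^{-cR^2})$. Expand the logarithm of each factor of $\Lambda$ to second order. The remainders add up to $O(k^{3/100-1/2}R^6)$, so on $\mathcal A$
\begin{equation}\label{6.2}
\Lambda(w)=\exp\big(w^TS-w^TVw/2\big)\,(1+o(1)).
\end{equation}

We show that $G\ge0$ on $\mathcal A$ for large $k$. Let $|z|_\infty\le R$. With $w=z+\ii u$,
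\begin{equation}\label{6.3}
(2\pi)^d\phi(z)G(z)=\int_{|u|_\infty\le R^2}\exp\big(w^Tw/2-w^Tz\big)\Lambda(w)\,du .
\end{equation}
The integrand is an entire function of $w$. Put $\Sigma={\rm Id}-V$ and $s=\Sigma^{-1}(z-S)=O(R)$. By Cauchy's theorem we move the real part of $w$ from $z$ to $s$, one coordinate at a time. On each of the $2d$ side pieces, $\re w=O(R)$ and one coordinate of $u$ has modulus $R^2$. By (\ref{6.2}) these pieces contribute $O(\exp\{CR^2-(1-v)R^4/2\})$. At $w=s+\ii u$ the integrand is
\[
\exp\big(-s^T\Sigma s/2-u^T\Sigma u/2\big)\,(1+o(1)),
\]
and the real part of its integral is at least $e^{-CR^2}$. This exceeds the side terms for large $k$, so (\ref{6.3}) is positive.

The Cauchy--Schwarz inequality and (\ref{6.1}) now give
\[
\E G^-(z)\le \Pr(\mathcal A^c)^{1/2}\big(\E G(z)^2\big)^{1/2}\le Ce^{-cR^2}e^{v|z|^2/2}.
\]
As $v<1$, the integral of $e^{v|z|^2/2}\phi(z-\vartheta)$ is bounded for $|\vartheta|\le1$. After decreasing $c$ and increasing $k_0$ we obtain (\ref{3.2}). \hfill$\Box$

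\vskip 1cm

{\Large References}

\bigskip

{\parindent0pt\parskip6pt

P.M. Aronow and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

A. Bhattacharyya (1946). On some analogues of the amount of information and their use in statistical estimation. Sankhy\=a 8, 1--14.

S. Bonhomme, K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

L.D. Brown and M.G. Low (1996). Asymptotic equivalence of nonparametric regression and white noise. Ann.\ Statist.\ 24, 2384--2398.

T.T. Cai and H.H. Zhou (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. Ann.\ Statist.\ 37, 3204--3235.

A.V. Carter (2007). Asymptotic approximation of nonparametric regression experiments with unknown variances. Ann.\ Statist.\ 35, 1644--1673.

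H. Dette and B. Hetzler (2008). A martingale-transform goodness-of-fit test for the form of the conditional variance. arXiv preprint, September 2008.

I. Grama and M. Nussbaum (1998). Asymptotic equivalence for nonparametric generalized linear models. Probab.\ Theory Related Fields 111, 167--214.

I. Grama and M. Nussbaum (2002). Asymptotic equivalence for nonparametric regression. Math.\ Methods Statist.\ 11, 1--36.

J. Jin, L. Mackey and V. Syrgkanis (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

E.V. Khmaladze (1981). A martingale approach in the theory of goodness-of-fit tests. Theory Probab.\ Appl.\ 26, 240--257.

S. Kotekal and S. Kundu (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

M. Lou, G. Bresler and A. Pananjady (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

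E. Lukacs (1970). Characteristic Functions, 2nd ed. Griffin, London.

L. Mackey, V. Syrgkanis and I. Zadik (2018). Orthogonal machine learning: power and limitations. Proceedings of the 35th International Conference on Machine Learning.

O. Reiers{\o}l (1950). Identifiability of a linear relation between variables which are subject to error. Econometrica 18, 375--389.

Y. Shen, C. Gao, D. Witten and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. Ann.\ Statist.\ 48, 3589--3618.

L.A. Stefanski (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Comm.\ Statist.\ Theory Methods 18, 4335--4358.

L. Wang, L.D. Brown, T.T. Cai and M. Levine (2008). Effect of mean on variance function estimation in nonparametric regression. Ann.\ Statist.\ 36, 646--664.

R.P. Waterman and B.G. Lindsay (1996). Projected score methods for approximating conditional scores. Biometrika 83, 1--13.

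}

\end{document}
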